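# Certified Robustness over Many Multiplicative Parameters via Error Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian smoothing has a one-line certificate in every dimension. Rayleigh smoothing over several multiplicative parameters has only an implicit one, written through distribution functions of quadratic forms. We show that the Gaussian formula has a counterpart in this setting. Take the curve of error exponents for testing the clean noise against the attacked noise, and read each exponent $E$ as the probability $\Phi(-\sqrt{2E})$. We prove that the result is a valid bound for a single observation, at every confidence level and with no error term. For Rayleigh noise it lies within one unit of the optimal bound in each normal-quantile coordinate, whatever the dimension and the attack. It becomes exact for attacks spread over many parameters. The inequality also holds for gamma noise of any shape and for two arbitrary Gaussians with different means and covariances.

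## 1 Introduction

Randomized smoothing owes much of its popularity to a formula of Cohen et al. [2019]. Under standard Gaussian noise, a shift of length $\mu$ lowers the normal quantile $\Phi^{-1}(p)$ of any class probability by at most $\mu$. A prediction is therefore certified when

$$\mu<\tfrac12\big(\Phi^{-1}(\underline{p_A})-\Phi^{-1}(\overline{p_B})\big).\tag{1}$$

Muravev and Petiushko [2021] carried smoothing over to transformations whose parameters multiply, such as gamma correction, using Rayleigh noise. With one parameter their certificate is an interval. With $n$ parameters, for instance one gamma factor per channel or per pixel, it is an implicit region $\Omega$. Testing a single attack takes two quantiles and two probabilities of weighted sums of exponential variables, and the weights change with the attack.

We ask whether a formula like (1) holds for this region. A normal approximation suggests one, but an approximation certifies nothing. Moreover, the noise is strongly skewed, so one expects the error to change sign with the direction of the attack. We show that for the approximation built from error exponents, the error always falls on the safe side.

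Our contributions are:

- A non-asymptotic bound on the whole Neyman–Pearson curve, valid for products of gamma and normal laws and attained by the Gaussian shift (Theorem 1).
- An explicit Rayleigh certificate for every $n$ and every pair $\underline{p_A},\overline{p_B}$ (Theorem 2), with a converse that is uniform in dimension, attack and confidence (Theorem 3).
- Consequences for Gaussians with unequal covariances, and a joint certificate for gamma correction and contrast.

## 2 Background

A family of maps $\psi_\gamma$, $\gamma\in(0,\infty)^n$, is *multiplicatively composable* if $\psi_\beta\circ\psi_\gamma=\psi_{\beta\gamma}$, with the product taken coordinatewise. Let $\beta_1,\dots,\beta_n$ be independent Rayleigh variables, so that each $\beta_i^2$ is exponential. A base classifier $f$ gives the smoothed classifier

$$g(x)=\arg\max_c\ \mathbb P\big(f(\psi_\beta(x))=c\big).$$

We assume that at the input $x$ the class $c_A$ has probability at least $\underline{p_A}$ and every other class at most $\overline{p_B}$, where $0<\overline{p_B}<\underline{p_A}<1$.

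An attack $\gamma$ replaces the law $P$ of $\beta$ by the law $Q$ of $\beta\gamma$. Define $T^*$ by

$$\Phi(T^*(a))=\inf\{Q(A):P(A)\ge\Phi(a)\}.$$

This is the Neyman–Pearson curve, or trade-off function [Dong et al., 2022], in normal-quantile coordinates. The region $\Omega$ of Muravev and Petiushko is the set of attacks for which

$$T^*\big(\Phi^{-1}(\underline{p_A})\big)+T^*\big(-\Phi^{-1}(\overline{p_B})\big)>0.\tag{2}$$

For a Gaussian shift $T^*(a)=a-\mu$, and (2) becomes (1).

Throughout we write

$$\varphi(u)=u-1-\log u,\qquad h_t(u)=t+(1-t)u.$$

## 3 Generalization of the Gaussian certificate

**Definition 1.** Distinct probability measures $P,Q$ form a *scale pair* if, after a common invertible change of variables, they are finite products in which corresponding factors are either two gamma laws of the same shape or two non-degenerate normal laws.

Squaring the coordinates shows that the Rayleigh pair above is a scale pair. Nakagami, Weibull and inverse Rayleigh noise are covered in the same way. By simultaneous diagonalization, so are any two distinct non-degenerate Gaussian measures on $\mathbb R^n$.

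Put $\ell=\log(dQ/dP)$ and $\Lambda(t)=\log\mathbb E_Pe^{t\ell}$. For $t$ in the open interval $J=\{\Lambda<\infty\}\supset[0,1]$, let $dP_t=e^{t\ell-\Lambda(t)}dP$. Thus $P_0=P$ and $P_1=Q$.

**Definition 2.** The *exponent curve* of a scale pair is the function $T$ given by $T(a_t)=b_t$, where

$$a_t=\operatorname{sgn}(t)\sqrt{2\,\mathrm{KL}(P_t\|P)},\qquad b_t=\operatorname{sgn}(t-1)\sqrt{2\,\mathrm{KL}(P_t\|Q)}.$$

Both $a_t$ and $b_t$ are increasing bijections from $J$ to $\mathbb R$ (Appendix A), so $T$ is continuous and strictly increasing. The two divergences are the classical exponents of a likelihood ratio test as the number of observations tends to infinity. Our main theorem applies them to a single observation.

**Theorem 1.** *Let $(P,Q)$ be a scale pair, $t\in J$ and $s=(a_t^2-b_t^2)/2$. Then every event $A$ satisfies*

$$Q(A)-\Phi(b_t)\ \ge\ e^{s}\big(P(A)-\Phi(a_t)\big).\tag{3}$$

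*In particular, $T^*\ge T$ on the whole real line.*

The proof is in Appendix B. It writes the performance of the best test as an average of angles along a steepest descent curve, and bounds each angle by the corresponding one for a Gaussian shift.

For a Gaussian shift $a_t=t\mu$ and $b_t=(t-1)\mu$, so $T^*=T$. Some assumption on the noise is needed. For a small shift $\delta$ of the standard Laplace law, $a_1\sim\delta$. The half-line $A=(-\infty,\delta]$ has $Q(A)=1/2$ and $\Phi^{-1}(P(A))\sim\sqrt{\pi/2}\,\delta$, which violates (3) at $t=1$.

For Rayleigh noise and an attack $\gamma\ne(1,\dots,1)$, the curve $T=T_\gamma$ is elementary:

$$a_t^2=2\sum_{i=1}^n\varphi\Big(\frac{\gamma_i^2}{h_t(\gamma_i^2)}\Big),\qquad b_t^2=2\sum_{i=1}^n\varphi\Big(\frac1{h_t(\gamma_i^2)}\Big).\tag{4}$$

Here $t$ ranges over the values for which all $h_t(\gamma_i^2)$ are positive. Evaluating $T_\gamma$ means solving one monotone scalar equation.

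**Theorem 2.** *In the setting of Section 2, $g(\psi_\gamma(x))=c_A$ whenever*

$$T_\gamma\big(\Phi^{-1}(\underline{p_A})\big)+T_\gamma\big(-\Phi^{-1}(\overline{p_B})\big)>0.\tag{5}$$

*For $\overline{p_B}=1-\underline{p_A}$ this condition reads*

$$\sum_{i=1}^n\big(\gamma_i^2-1-2\log\gamma_i\big)<\tfrac12\,\Phi^{-1}(\underline{p_A})^2.\tag{6}$$

Region (6) is convex both in $\gamma$ and in $\log\gamma$, and a whole box $[\gamma_-,\gamma_+]^n$ is certified by two scalar checks. It also displays the asymmetry of Rayleigh noise: a small factor costs about $2\log(1/\gamma_i)$, while a large one costs about $\gamma_i^2$.

Region (5) is contained in $\Omega$. The next theorem bounds what is lost.

**Theorem 3.** *For Rayleigh noise, every $n$, every $\gamma\ne(1,\dots,1)$ and every $a\in\mathbb R$,*

$$T_\gamma(a)\le T_\gamma^*(a)\le T_\gamma(a+1)+1.\tag{7}$$

*If a sequence of attacks has $\max_i|\gamma_i-1|\to0$ and $\sum_i(\gamma_i^2-1)^2\to\mu^2$ with $0<\mu<\infty$, then both $T_\gamma(a)$ and $T_\gamma^*(a)$ tend to $a-\mu$.*

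Theorems 2 and 3 are proved in Appendix C. The second part of Theorem 3 shows that the constant $1/2$ in (6) is optimal. The first part gives asymptotic sharpness along every attack, however large or skewed. Indeed, repeating the vector $\gamma$ a total of $m$ times multiplies $a_t$ and $b_t$ by $\sqrt m$. By (7), the exact curve of the repeated attack, rescaled by $\sqrt m$, converges to $T_\gamma$.

## 4 Examples

### 4.1 One parameter

For $n=1$ the exact certificate is available for comparison. Let $v(a)$ be the increasing solution of $\varphi(v)=a^2/2$. By (4), the squared upper endpoint of (5) is the logarithmic mean of $v(\Phi^{-1}(\underline{p_A}))$ and $v(-\Phi^{-1}(\overline{p_B}))$. Negating both arguments gives the squared lower endpoint.

Table 1 also shows the best certificate that uses only $\mathrm{KL}(Q\|P)$ and is valid for arbitrary measures [Dvijotham et al., 2020]:

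$$\mathrm{KL}(Q\|P)<-\log\Big(1-\big(\sqrt{\underline{p_A}}-\sqrt{\overline{p_B}}\big)^2\Big).$$

| $\underline{p_A}$ | $\overline{p_B}$ | General KL bound | Theorem 2 | Exact |
|---|---|---|---|---|
| 0.6 | 0.2 | (0.77, 1.25) | (0.74, 1.28) | (0.71, 1.33) |
| 0.7 | 0.1 | (0.63, 1.42) | (0.59, 1.48) | (0.54, 1.56) |
| 0.9 | 0.1 | (0.55, 1.54) | (0.44, 1.70) | (0.39, 1.82) |
| 0.999 | 0.001 | (0.15, 2.34) | (0.06, 2.80) | (0.04, 3.16) |

*Table 1: Certified intervals of gamma factors, rounded to two decimals.*

In every dimension, the ratio of the budget in (6) to the general KL budget tends to $\pi/2$ as $\underline{p_A}\to1/2$ and to $2$ as $\underline{p_A}\to1$.

### 4.2 Gamma correction with contrast

Consider the attack $x\mapsto e^cx^\gamma$, without clipping or rounding. Its two components do not commute, so it is not multiplicatively composable. Smooth with $x\mapsto(e^\eta x)^\beta$, where $\beta$ is Rayleigh and $\eta\sim N(0,\sigma^2)$ is independent of it. The attack turns $(\beta,\eta)$ into $(\beta\gamma,(\eta+c)/\gamma)$, and these two laws form a scale pair. By Theorem 1 at $t=1$, a prediction with $\underline{p_A}>1/2$ is certified when

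$$2\varphi(\gamma^2)+\varphi(\gamma^{-2})+\frac{c^2}{\gamma^2\sigma^2}<\Phi^{-1}(\underline{p_A})^2.$$

### 4.3 Margins and unequal covariances

A Monte Carlo predictor abstains unless the top class keeps a margin above $1/2$. Part (i) below certifies such a margin in closed form. Write $D_\alpha=\Lambda(\alpha)/(\alpha-1)$ for the Rényi divergence of $Q$ from $P$.

**Corollary 4.** *Let $(P,Q)$ be a scale pair, for example two Gaussians with different means and covariances.*

*(i) Let $p,p'\in[1/2,1)$ and $P(A)\ge p$. Then $Q(A)\ge p'$ if, for some $\alpha>1$,*

$$2D_\alpha\le\Phi^{-1}(p)^2-\frac{\alpha}{\alpha-1}\,\Phi^{-1}(p')^2.$$

*(ii) If $\varepsilon=\Lambda'(t)$, then $\sup_B\,[Q(B)-e^\varepsilon P(B)]\le\Phi(-b_t)-e^\varepsilon\Phi(-a_t)$.*

*(iii) Let $C=-\min\Lambda$ be the Chernoff information. With equal priors, every test between $P$ and $Q$ errs with probability at least $\Phi(-\sqrt{2C})$.*

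Part (i) is the usual Hölder bound for Rényi divergence [Mironov, 2017], with $-\log(1-p)$ replaced by $\Phi^{-1}(p)^2/2$, and likewise for $p'$. Part (ii) extends the exact privacy formula of the Gaussian mechanism [Balle and Wang, 2018], as an upper bound, to data-dependent covariances. Part (iii) complements Chernoff's upper bound $e^{-C}/2$.

## 5 Further research

We have not optimized the constant $1$ in (7). It would also be useful to characterize the noise families for which $T^*\ge T$, since the Laplace example shows that log-concavity is not enough. Our results concern the certificate alone, and we have not measured the accuracy of networks trained with many-parameter Rayleigh noise.

## 6 Related work

The region $\Omega$ comes from Muravev and Petiushko [2021], who build on Fischer et al. [2020] and Li et al. [2021]. Explicit certificates for general noise usually pass through KL or Rényi divergences [Li et al., 2019; Dvijotham et al., 2020]. Riess et al. [2026] study the optimal conversion of Rényi bounds into a trade-off function. Such conversions must hold for arbitrary measures, and they do not recover (1) even for a Gaussian shift. Theorem 1 takes the same input, the function $\Lambda$, and does recover it.

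For unequal covariances, Súkeník et al. [2022] certify isotropic input-dependent smoothing through noncentral chi-squared functions, and report numerical difficulties in high dimension. Wei et al. [2023] express the left side of Corollary 4(ii) through generalized chi-squared distributions. Their explicit bounds assume covariances comparable in the Loewner order, and separate the mean from the covariance by a triangle inequality. We need neither step.

The exponent curve goes back to Hoeffding [1965] and Blahut [1974], and its outer branches to Han and Kobayashi [1989]. Signed roots of divergences underlie saddlepoint approximations [Lugannani and Rice, 1980], which are used with error terms in privacy accounting [Alghamdi et al., 2023]. Zubkov and Serov [2013] and Harremoës [2016] prove exact signed-root bounds for the distribution function of a single binomial or gamma variable. Theorem 1 instead compares two measures, and allows sums with arbitrary weights of both signs.

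The curve in Lemma 5 is the *spine* of Kwaśnicki [2019]. Its radial parameterization, and the idea of moving the contour onto it and integrating by parts, are his. We reprove the special case we need. The new step is the comparison of angles in Lemma 6.

## 7 Conclusion

For changes of scale in gamma noise, and changes of mean and covariance in Gaussian noise, error exponents give valid certificates when read on the normal scale. Rayleigh smoothing over any number of multiplicative parameters therefore has an explicit analogue of the Gaussian certificate, with a loss bounded independently of the dimension.

## References

- W. Alghamdi, J. F. Gomez, S. Asoodeh, F. Calmon, O. Kosut, L. Sankar. The saddle-point method in differential privacy. *ICML*, 2023.
- B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. *ICML*, 2018.
- R. Blahut. Hypothesis testing and information theory. *IEEE Trans. Inf. Theory* 20, 1974.
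- J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B* 84, 2022.
- K. Dvijotham et al. A framework for robustness certification of smoothed classifiers using f-divergences. *ICLR*, 2020.
- M. Fischer, M. Baader, M. Vechev. Certified defense to image transformations via randomized smoothing. *NeurIPS*, 2020.
- T. S. Han, K. Kobayashi. The strong converse theorem for hypothesis testing. *IEEE Trans. Inf. Theory* 35, 1989.
- P. Harremoës. Bounds on tail probabilities for negative binomial distributions. *Kybernetika* 52, 2016.
- W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36, 1965.
- M. Kwaśnicki. Fluctuation theory for Lévy processes with completely monotone jumps. *Electron. J. Probab.* 24, 2019. arXiv:1811.06617.
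- B. Li, C. Chen, W. Wang, L. Carin. Certified adversarial robustness with additive noise. *NeurIPS*, 2019.
- L. Li et al. TSS: Transformation-specific smoothing for robustness certification. *CCS*, 2021.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* 30, 2007.
- R. Lugannani, S. Rice. Saddle point approximation for the distribution of the sum of independent random variables. *Adv. Appl. Probab.* 12, 1980.
- I. Mironov. Rényi differential privacy. *CSF*, 2017.
- N. Muravev, A. Petiushko. Certified robustness via randomized smoothing over multiplicative parameters of input transformations. arXiv:2106.14432, 2021.
- A. Riess, J. F. Gomez, F. Calmon, J. Schnabel, G. Kaissis. Optimal conversion from Rényi differential privacy to f-differential privacy. arXiv:2602.04562, 2026.
- P. Súkeník, A. Kuvshinov, S. Günnemann. Intriguing properties of input-dependent randomized smoothing. *ICML*, 2022.
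- Y. Wei, Y. Lu, M. Magdon-Ismail, V. Zikas. The normal distributions indistinguishability spectrum and its application to privacy-preserving machine learning. arXiv:2309.01243, 2023.
- A. Zubkov, A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* 57, 2013.

## Appendix

### A Representation of scale pairs

For every scale pair there is a nonzero finite positive measure $\rho$, compactly supported in $(0,\infty)$, such that $J=\{t:h_t>0\text{ on }\operatorname{supp}\rho\}$ and

$$\Lambda(t)=\frac{t(t-1)}2\int\frac{d\rho(v)}{h_t(v)},\qquad t\in J.\tag{8}$$

Since $\Lambda$ adds over factors, it suffices to check this for one factor.

- Two gamma laws of shape $k$ and scale ratio $u$ have $\Lambda(t)=k[(1-t)\log u-\log h_t(u)]$. This vanishes at $u=1$ and has $u$-derivative $t(t-1)k(u-1)/(u\,h_t(u))$. So $\rho$ has density $2k|v-1|/v$ on the segment between $1$ and $u$.
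- The pair $N(0,1)$, $N(m,u)$ gives the same expression with $k=1/2$, plus $t(t-1)m^2/(2h_t(u))$. This adds an atom of mass $m^2$ at $u$.

We have $a_t^2/2=t\Lambda'-\Lambda$ and $b_t^2/2=(t-1)\Lambda'-\Lambda$, so $s=\Lambda'(t)$. Differentiating (8) gives

$$a_t=tU,\quad b_t=(t-1)V,\qquad U=\Big(\int\frac{d\rho}{h_t^2}\Big)^{1/2},\quad V=\Big(\int\frac{v\,d\rho}{h_t^2}\Big)^{1/2}.\tag{9}$$

The derivatives of $a_t^2/2$ and $b_t^2/2$ are $t\Lambda''$ and $(t-1)\Lambda''$. Since $\Lambda''>0$, both $a_t$ and $b_t$ increase strictly.

Under $P_t$, a factor has scale $u/h_t(u)$ relative to $P$ and $1/h_t(u)$ relative to $Q$ (for a normal factor, read variance for scale). It contributes $k\varphi(u/h_t(u))$ and $k\varphi(1/h_t(u))$ to the two divergences, plus nonnegative terms from the means. This proves (4).

If some $u\ne1$, then at each end of $J$ some $h_t(u)$ tends to $0$ or $\infty$, so both divergences tend to infinity. Otherwise the pair reduces to a Gaussian shift. In both cases $a_t$ and $b_t$ map $J$ onto $\mathbb R$.

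### B Proof of the main inequality

**Proof of Theorem 1.** Write $a=a_t$ and $b=b_t$. Exchanging $P$ and $Q$ replaces $(t,a,b,s)$ by $(1-t,-b,-a,-s)$. Inequality (3) for the exchanged pair and the event $A^c$ is equivalent to (3) for the original pair and $A$. We may therefore assume $t>0$.

The supremum of $Q(B)-e^sP(B)$ over events $B$ is $H=\mathbb E_Q(1-e^{s-\ell})_+$. Taking $B=A^c$, it suffices to prove

$$H\le\Phi(-b)-e^s\Phi(-a).\tag{10}$$

*1) Reduction to a rational function.* Write $c=v-1$. By (8) and analytic continuation, the cumulant generating function of $\ell-s$ under $Q$ is

$$\kappa(z)=\Lambda(1+z)-sz=\frac12\int\frac{z(1+z)}{1-cz}\,d\rho(v)-sz.\tag{11}$$

Formula (11) is also a cumulant generating function when $\rho$ is any finitely supported positive measure on $(0,\infty)$. An atom at $v=1$ gives a normal variable. For $c\ne0$,

$$\frac{z(1+z)}{1-cz}=\frac v{c^2}\Big(\frac1{1-cz}-1\Big)-\frac zc,$$

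which corresponds to a drift plus a compound Poisson variable whose jumps are $c$ times a standard exponential variable.

Approximate $\rho$ weakly by finitely supported measures on $\operatorname{supp}\rho\cup\{1\}$, each with an atom at $1$. For each of them define $a,b$ by (9), keeping $t$ fixed, and put $s=(a^2-b^2)/2$. These numbers converge to their original values. The laws defined by (11) converge weakly, because their characteristic functions converge. Since $w\mapsto(1-e^{-w})_+$ is bounded and continuous, $H$ converges too.

It is thus enough to prove (10) when $\rho$ is finitely supported and has an atom at $1$. We assume this for the rest of Appendix B. Then $\kappa$ is rational with real poles. It is strictly convex on the interval $J-1\supset[-1,0]$, and by (8) and (9),

$$\kappa(0)=0,\qquad\kappa'(t-1)=0,\qquad\kappa(t-1)=-b^2/2.\tag{12}$$

*2) The Gaussian for comparison.* We claim that $a>b$. This is clear for $t\le1$. For $t>1$ we have $tU^2-(t-1)V^2=\int d\rho/h_t>0$, so $a^2>t(t-1)V^2>b^2$.

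Put $\mu=a-b$ and consider the pair $N(0,1)$, $N(\mu,1)$ at the parameter $a/\mu>0$. Its measure is $\mu^2\delta_1$, and it has the same $a,b,s$. Its log-likelihood ratio exceeds $s$ exactly on $(a,\infty)$, so its value $H_G$ of $H$ is the right side of (10). Its function (11) is

$$\kappa_G(z)=\tfrac12(\mu z-b)^2-\tfrac12b^2.$$

*3) Comparison of angles.* Lemma 5 below gives

$$H=\frac1\pi\int_0^\infty\theta(\lambda)e^{-\lambda}d\lambda,\qquad H_G=\frac1\pi\int_0^\infty\theta_G(\lambda)e^{-\lambda}d\lambda.$$

For $0<\lambda<b^2/2$ the two angles agree: both are $0$ if $b>0$, and both are $\pi$ if $b<0$.

Now let $2\lambda=b^2+\tau^2$ with $\tau>0$. The only solution of $\kappa_G(z)=-\lambda$ in the closed upper half-plane has $\mu z=b+i\tau$ and $\mu(1+z)=a+i\tau$. Hence

$$\cos\theta_G(\lambda)=\frac{ab+\tau^2}{\sqrt{(a^2+\tau^2)(b^2+\tau^2)}}.\tag{13}$$

If the point $z(\lambda)$ of Lemma 5 is real, it lies outside $[-1,0]$, so $\theta(\lambda)=0$. If it is not real, Lemma 6 gives $\theta(\lambda)\le\theta_G(\lambda)$. Therefore $H\le H_G$, which is (10). ∎

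**Lemma 5.** *There is a continuous curve $z(\lambda)$, $\lambda\ge0$, in the closed upper half-plane with $\kappa(z(\lambda))=-\lambda$. For $\lambda\le b^2/2$ it runs along the real axis from $0$ to $t-1$, and afterwards it avoids $[-1,0]$. Moreover,*

$$H=\frac1\pi\int_0^\infty\theta(\lambda)e^{-\lambda}d\lambda,\qquad\theta(\lambda)=\arg\frac{z(\lambda)}{1+z(\lambda)}\in[0,\pi].$$

**Proof.** *1) Construction.* Let $|\rho|$ be the total mass of $\rho$. From (11),

$$2\kappa(z)=(|\rho|-2s)z+\int\frac{vz^2}{1-cz}\,d\rho.$$

With $\xi=\operatorname{Re}z$ and $r=|z|$, this gives $2\operatorname{Im}\kappa(z)=F(\xi,r)\operatorname{Im}z$, where

$$F(\xi,r)=|\rho|-2s+\int\frac{v(2\xi-cr^2)}{1-2c\xi+c^2r^2}\,d\rho,\qquad\partial_\xi F=\int\frac{2v\,d\rho}{|1-cz|^4}>0.$$

At real points other than poles, $F=2\kappa'$.

For $r>0$, let $\xi(r)$ be the zero of $F(\cdot,r)$ in $(-r,r)$ if there is one. Put $\xi(r)=r$ if $F<0$ on this interval, and $\xi(r)=-r$ if $F>0$ on it. Strict monotonicity makes $\xi(r)$ continuous. The function $\kappa$ is real along the curve

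$$\zeta(r)=\xi(r)+i\sqrt{r^2-\xi(r)^2},\qquad\zeta(0)=0.$$

The curve avoids every pole $1/c$, because $F(\xi,1/|c|)\to\operatorname{sgn}(c)\cdot\infty$ as $\xi\to1/c$. It is semialgebraic, so it is locally rectifiable and splits into finitely many smooth arcs, each real or non-real.

For large $r$ and $|\xi|\le r/2$ we have $F=2\rho(\{1\})\xi+O(1)$. Hence $\xi(r)$ is bounded. In any vertical strip, as $|z|\to\infty$,

$$\operatorname{Re}\kappa(z)=-\tfrac12\rho(\{1\})(\operatorname{Im}z)^2+O(|z|).\tag{14}$$

*2) Monotonicity.* Put $\lambda(r)=-\kappa(\zeta(r))$. On an arc where $\zeta=r$ we have $\kappa'\le0$, and on an arc where $\zeta=-r$ we have $\kappa'\ge0$. In both cases $\lambda$ increases strictly, since $\kappa'$ has finitely many zeros.

On a non-real arc write $\zeta=re^{i\phi}$. Since $F=0$ there,

$$\operatorname{Re}(\zeta\kappa'(\zeta))=\partial_\phi\operatorname{Im}\kappa=-\tfrac12(\operatorname{Im}\zeta)^2\,\partial_\xi F<0.$$

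Also $-\lambda'(r)=\zeta\kappa'(\zeta)\,(1/r+i\phi'(r))$. Dividing by $\zeta\kappa'(\zeta)$ and taking real parts gives $\lambda'(r)>0$. Together with (14), this shows that $\lambda(r)$ increases from $0$ to $\infty$. We take $\lambda$ as the parameter and call the curve $z(\lambda)$.

By convexity and (12), $\kappa'\le0$ on $[0,t-1]$ if $t>1$, and $\kappa'\ge0$ on $[t-1,0]$ if $t<1$. So the curve begins with the segment from $0$ to $t-1$, on which $\lambda\le b^2/2$. Afterwards it avoids $[-1,0]$, where $\kappa\ge-b^2/2$. Since $t>0$, it never meets $-1$.

*3) The integral.* For small $\epsilon>0$, Laplace inversion of $(1-e^{-w})_+$ and Fubini's theorem give

$$H=\frac1{2\pi i}\int_{\epsilon-i\infty}^{\epsilon+i\infty}\frac{e^{\kappa(z)}}{z(1+z)}\,dz=\frac1\pi\operatorname{Im}\int_\epsilon^{\epsilon+i\infty}e^{\kappa}L'\,dz.$$

Here $L(z)=\log\frac z{1+z}$, with $\operatorname{Im}L\in[0,\pi]$. Integrate by parts. The boundary term at $\epsilon$ is real, so

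$$H=-\frac1\pi\operatorname{Im}\int_\epsilon^{\epsilon+i\infty}L\,\kappa'e^{\kappa}\,dz.$$

We may prepend the segment $[0,\epsilon]$, on which the integrand is real and has only a logarithmic singularity at $0$.

The integrand is holomorphic in the upper half-plane and continuous up to the real axis away from $0$, $-1$ and the poles. By Cauchy's theorem and (14), we can move the path onto $z(\lambda)$. There $\kappa'e^\kappa dz=-e^{-\lambda}d\lambda$ and $\operatorname{Im}L=\theta(\lambda)$. ∎

**Lemma 6.** *Suppose that $\operatorname{Im}z>0$ and $\kappa(z)=-(b^2+\tau^2)/2$ with $\tau>0$. Let $\theta=\arg\frac z{1+z}$. Then $\cos\theta$ is at least the right side of (13).*

**Proof.** Put $X=\sqrt{a^2+\tau^2}$, $Y=\sqrt{b^2+\tau^2}$ and $W=(1+z)/z$. Thus $W$ is non-real, $\arg W=-\theta$, and $X^2-Y^2=2s$. By (11), the equation $2\kappa(z)=-Y^2$ becomes

$$\int\frac{d\rho(v)}{W-v}=\frac{X^2}W-Y^2.$$

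Define $d\nu=d\rho/|W-v|^2$, $m_0=\int d\nu$ and $m_1=\int v\,d\nu$. The left side equals $m_0\overline W-m_1$. Since $\overline W$ and $1$ are linearly independent over $\mathbb R$,

$$m_0|W|^2=X^2,\qquad m_1=Y^2.$$

With $q=\sqrt{m_1/m_0}$ it follows that

$$N:=\frac1{m_0}\Big|\int(W-v)\,d\nu\Big|^2=X^2-2qXY\cos\theta+q^2Y^2.\tag{15}$$

We claim that $N\le(a-qb)^2$.

For $0<t\le1$, insert $1=(t+(1-t)v)/h_t(v)$ and apply the Cauchy–Schwarz inequality to each of the two terms:

$$\int|W-v|\,d\nu\le tU\sqrt{m_0}+(1-t)V\sqrt{m_1}=\sqrt{m_0}\,(a-qb).$$

For $t>1$, apply the Cauchy–Schwarz inequality with the positive weight $h_t$:

$$\begin{aligned}N&\le\frac1{m_0}\int\frac{d\rho}{h_t}\int h_t\,d\nu\\&=\big(tU^2-(t-1)V^2\big)\big(t-(t-1)q^2\big)\\&=(a-qb)^2-t(t-1)(qU-V)^2.\end{aligned}$$

This proves the claim in both cases. Substituting it into (15) gives

$$2q\,(XY\cos\theta-ab)\ge(1+q^2)\tau^2\ge2q\tau^2.$$

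Hence $XY\cos\theta\ge ab+\tau^2$. ∎

### C Remaining proofs

**Proof of Theorem 2.** Let $A_c=\{\delta:f(\psi_\delta(x))=c\}$. By composability, class $c$ has probability $P(A_c)$ at $x$ and $Q(A_c)$ at $\psi_\gamma(x)$. Apply Theorem 1 to $A_{c_A}$, and to the complement of $A_c$ for each $c\ne c_A$:

$$Q(A_{c_A})\ge\Phi\big(T_\gamma(\Phi^{-1}(\underline{p_A}))\big),\qquad Q(A_c)\le\Phi\big(-T_\gamma(-\Phi^{-1}(\overline{p_B}))\big).$$

Under (5) the first bound exceeds the second.

If $\overline{p_B}=1-\underline{p_A}$, the two terms in (5) coincide. Since $b_1=0$, the condition is then $\Phi^{-1}(\underline{p_A})>a_1$, which is (6). ∎

**Proof of Theorem 3.** The left inequality in (7) is Theorem 1. For the right one, take $t\in J\setminus\{0,1\}$ and $A=\{\ell\le\Lambda'(t)\}$. The measure $P_t$ is again a product of Rayleigh laws.

Apply Lemma 7 below with $Q'=P_t$, first for $P'=P$ and then for $P'=Q$. The variable $S$ of that lemma is $t(\ell-\Lambda'(t))$ in the first case and $(t-1)(\ell-\Lambda'(t))$ in the second. Whatever the signs of $t$ and $t-1$, we obtain

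$$|\Phi^{-1}(P(A))-a_t|\le1,\qquad|\Phi^{-1}(Q(A))-b_t|\le1.$$

Hence $T^*_\gamma(a_t-1)\le b_t+1$. The two excluded values of $t$ follow from the monotonicity of $T_\gamma^*$ and the continuity of $T_\gamma$.

For the limit statement, the support of $\rho$ shrinks to $\{1\}$ and its mass $2\sum_i\varphi(\gamma_i^2)$ tends to $\mu^2$. By (9), $a_t\to t\mu$ and $b_t\to(t-1)\mu$ locally uniformly in $t$. So $T_\gamma(a)\to a-\mu$.

Let $Z_i$ be independent standard exponential variables. Under $P$ and $Q$ respectively, $\ell$ is distributed as

$$\sum_i(1-\gamma_i^{-2})(Z_i-1)-\sum_i\varphi(\gamma_i^{-2})\qquad\text{and}\qquad\sum_i(\gamma_i^2-1)(Z_i-1)+\sum_i\varphi(\gamma_i^2).$$

By Lyapunov's theorem these converge to $N(-\mu^2/2,\mu^2)$ and $N(\mu^2/2,\mu^2)$. The Neyman–Pearson lemma now gives $T_\gamma^*(a)\to a-\mu$. ∎

**Lemma 7.** *Let $P'\ne Q'$ be products of Rayleigh laws, $w=\sqrt{2\,\mathrm{KL}(Q'\|P')}$ and $S=\log(dQ'/dP')-w^2/2$. Then*

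$$\Phi(-w-1)\le P'(S>0)\le\Phi(-w+1).$$

**Proof.** Let $u_i$ be the squared ratios of the scales of $Q'$ to those of $P'$. Under $Q'$ we have $S=\sum_i(u_i-1)(Z_i-1)$. This variable is log-concave, with mean zero and variance $\sigma^2=\sum_i(u_i-1)^2$.

The function $\varphi(1+d)/d^2=\int_0^1y\,(1+dy)^{-1}\,\mathrm dy$ decreases in $d$. Therefore

$$w^2/2=\sum_i\varphi(u_i)\ge\varphi(1+\sigma).$$

Since $\varphi(1+w+w^2/2)\ge w^2/2$, we get $\sigma\le w+w^2/2$.

Let $p_0=Q'(S>0)$, and let $f_0$ be the density of $S$ at $0$ under $Q'$. Every centered log-concave variable satisfies $1/e\le p_0\le1-1/e$ and $f_0\ge1/(8\sigma)$ [Lovász and Vempala, 2007, Lemmas 5.4 and 5.5]. A change of measure gives

$$P'(S>0)=e^{-w^2/2}I,\qquad I=\mathbb E_{Q'}[e^{-S};S>0].$$

For the upper bound, $I\le1-1/e<0.64$, whereas

$$e^{w^2/2}\Phi(1-w)=\int_{-1}^\infty e^{-wy}\,d\Phi(y)\ge\int_{-1}^1\cosh(wy)\,d\Phi(y)>0.68.$$

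For the lower bound, log-concavity makes the hazard rate of $S$ nondecreasing. Given $S>0$, the variable $S$ is therefore stochastically smaller than an exponential variable of rate $f_0/p_0$. Thus

$$\frac1I\le\frac1{p_0}+\frac1{f_0}\le e+8w+4w^2\le4(1+w)^2\le\frac{16}e\,e^w<6e^w.$$

On the other hand, $e^{w^2/2}\Phi(-w-1)\le\Phi(-1)e^{-w}<e^{-w}/6$. ∎

**Proof of Corollary 4.** (i) Choose $t$ with $a_t=\Phi^{-1}(p)\ge0$. Since $a_t^2\ge2D_\alpha\ge2\,\mathrm{KL}(Q\|P)=a_1^2$, we have $t\ge1$ and $b_t\ge0$. Further,

$$0\le2\,\mathrm{KL}(P_t\|P_\alpha)=\alpha b_t^2-(\alpha-1)(a_t^2-2D_\alpha).$$

The hypothesis now gives $b_t\ge\Phi^{-1}(p')$, and Theorem 1 applies.

(ii) This is (3) for $A=B^c$, since $s=\Lambda'(t)$.

(iii) At the minimizer $t\in(0,1)$ of $\Lambda$ we have $s=0$ and $a_t=-b_t=\sqrt{2C}$. Then (3) reads $Q(A)+P(A^c)\ge2\Phi(-\sqrt{2C})$. ∎
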